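\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,cite}

\newcommand{\Cg}{\mathscr{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RCS}{R_{\mathrm{CS}}}
\newcommand{\RNC}{R_{\mathrm{NC}}}
\newcommand{\bv}[1]{\mathbf{#1}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Approximate Capacity of the Gaussian Multicast Channel with an Arbitrary Reciprocal Conferencing Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-antenna transmitter sends a common message to $K$ single-antenna receivers over a Gaussian channel. The receivers cooperate interactively over an arbitrary network of noiseless links, each with the same capacity in both directions. Let $G$ be the number of bits by which the cutset bound exceeds the rate without cooperation. If every signal-to-noise ratio~(SNR) is at least 0~dB, we show that the capacity is within $2\log(G+4)+\log\log(G+4)+7$ bits of the cutset bound, for every $K$ and every topology. For arbitrary SNRs the same holds with $\max\{G,\log K\}$ in place of $G$. For comparable SNRs this reduces the gap from order $\log K$, which is as large as the whole benefit of cooperation, to order $\log\log K$. These orders are optimal. With a converse that covers all codes and any number of rounds, we find the capacity of a ring with equal links and equal SNRs of at least 0~dB to within a universal constant, and it can lie $\log G-\log\log G-O(1)$ bits below the cutset bound. If the links are not reciprocal, or if only one receiver has to decode, a cutset gain of $G$ bits may yield only $\log G+O(1)$ bits.
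\end{abstract}

\section{Introduction}
\label{sec:intro}

When many devices request the same content, the device with the worst channel sets the rate. Devices that can talk to each other may instead behave like one antenna array. Exposito, Yang and Gresset~\cite{EYG} studied this multicast channel~(MC) with receiver cooperation. For three receivers they designed an interactive scheme in which compress-forward~(CF) is followed by a chain of decode-forward~(DF) steps. They noted that the gain with $K$ equally strong receivers and unlimited cooperation approaches $\log K$ at high SNR, and they left the rates for general $K$ open. How much of this gain survives when the cooperation network is large, sparse and of finite capacity?

We answer this question for the orthogonal case of their model, in which the cooperation links are noiseless bit pipes. The number of receivers, the SNRs, the topology and the link capacities are arbitrary. The only structural assumption is \emph{reciprocity}: each link has the same capacity in both directions.

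Interactive decoding of a common message goes back to~\cite{DFK,DS}, and recent bounds for two conferencing receivers are given in~\cite{FY}. For large networks, the descendants of CF and DF~\cite{CEG}, including noisy network coding and distributed DF, reach the cutset bound within a gap that is linear in the number of nodes~\cite{ADT,NNC,DDF}. A linear gap is unavoidable for general Gaussian networks~\cite{CO,WO}. Coarser quantization makes the gap logarithmic when the minimum cut has few degrees of freedom~\cite{KOE}, and in our channel DF alone loses at most $\log K$ bits. A gap independent of the network size is known for the symmetric diamond network~\cite{ND}, where such approximations for general networks are posed as an open problem. We know of no guarantee better than order $\log K$ for the MC with an arbitrary reciprocal network. For equally strong receivers the gain of cooperation is itself at most $\log K$, so such a guarantee does not show that cooperation is of any use.

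Let $G$ denote the gain predicted by the cutset bound. Our results are the following.
\begin{enumerate}
\item For every reciprocal network with SNRs of at least 0~dB, a gain of $G-O(\log G)$ is achievable, with constants that do not depend on $K$ (Prop.~\ref{prop:main}). The gap is $O(\log\log K)$ whenever the SNRs are within a factor polynomial in $K$ of each other.
\item For a ring with equal links and equal SNRs of at least 0~dB, we determine the capacity to within a constant (Prop.~\ref{prop:ring}). It follows that the orders $\log G$ and $\log\log K$ cannot be improved by any scheme.
\item The first result fails, by almost all of $G$, if reciprocity is dropped or if only one receiver must decode (Prop.~\ref{prop:need}). It is therefore a property of multicasting, and has no counterpart for a single destination.
\end{enumerate}

The scheme uses two classical packing theorems, for spanning trees~\cite{TNW} and for branchings~\cite{Edm}. The minimal sets of small cut capacity on which it is built are familiar from source location problems~\cite{AIMF}. In the converse, the device of simulating a relay from a less noisy auxiliary observation is due to Liu and \"Ozg\"ur~\cite{LO}, who treat one non-interactive relay by reverse hypercontractivity. We need a version for many interacting parties that is expressed by a transport distance; for other uses of transport in converses see~\cite{PW,BWO}. The cost of adding many numbers over a network has been studied for lossy averaging~\cite{SE,YGK} and, in streaming, as the coin problem~\cite{BGW,BGL}. The latter works suggested our use of all dyadic scales. Those results concern the computation of a prescribed function of independent inputs. Here the receivers need not compute a sum, and the transmitter may design its codebook to help them, so a different argument is required.

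Sec.~\ref{sec:model} defines the channel. Sec.~\ref{sec:scheme} presents the scheme and its rate, Sec.~\ref{sec:converse} gives the converse results, and Sec.~\ref{sec:summary} concludes. The main proofs are in the appendices.

Logarithms and information measures are in bits. We write $\Cg(x)=\log(1+x)$, $x^+=\max\{x,0\}$, $[i:j]=\{i,\ldots,j\}$ and $(i,j]=[i+1:j]$. The law $\CN(0,v)$ is circularly symmetric complex Gaussian with variance $v$; for a vector, the entries are independent with this law. The quadratic Wasserstein distance is $W_2$.

\section{System Model}
\label{sec:model}

At instant $i\in[1:n]$, receiver $k\in[1:K]$ observes
\begin{align}
y_{ki}=h_kx_i+z_{ki}.
\end{align}
The noises are independent and $\CN(0,1)$. The coefficients $h_k\in\mathbb{C}$ are fixed and known to all nodes. The codeword is a function of a message $M$, uniform on $[1:2^{nR}]$, and satisfies $\sum_i|x_i|^2\leq n$. The SNR of receiver $k$ is $S_k=|h_k|^2$. We set $S_{\min}=\min_kS_k$ and $S(T)=\sum_{k\in T}S_k$.

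A noiseless link of finite capacity $c_{kl}\geq0$ goes from receiver $k$ to receiver $l$. The network is \emph{reciprocal} if $c_{kl}=c_{lk}$ for all $k,l$. The capacity entering a set $T$ of receivers is
\begin{align}
c(T)=\sum_{k\notin T,\ l\in T}c_{kl}.
\end{align}

After the block is received, the receivers hold a conference, which is a finite sequence of steps fixed by the code. In each step one receiver sends to another a bit string of prescribed length, computed from its observation and the strings it has received so far. At most $nc_{kl}$ bits go from $k$ to $l$ in total. The number of steps is unrestricted and may grow with $n$. Each receiver then forms an estimate $\hat M_k$. The capacity $C$ is the supremum of the rates for which $\Pr(\hat M_k\neq M\text{ for some }k)$ can be made to vanish. Randomization does not help, since its outcome can be fixed.

It makes no difference if the receivers cooperate causally during the transmission, as in~\cite{EYG}. A causal code is a particular conference, so our converses apply to it. Our scheme has a number of steps independent of $n$, so it can be pipelined over successive blocks.

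The rate without cooperation and the cutset bound~\cite{EK} are
\begin{align}
\RNC=\Cg(S_{\min}),\qquad
\RCS=\min_{\emptyset\neq T\subseteq[1:K]}\big\{\Cg(S(T))+c(T)\big\},\label{eq:cs}
\end{align}
and $\RNC\leq C\leq\RCS$. We call $G=\RCS-\RNC$ the \emph{cutset gain}.

\section{Proposed Scheme}
\label{sec:scheme}

\subsection{Presentation of the proposed cooperation scheme}

The cutset bound credits a set $T$ with the sum of its SNRs, whereas DF exploits only the largest one. To do better, the receivers must add their observations. Bits spent on this describe noise as well as signal, and they are taken from links that may already be saturated by the message. The scheme therefore adds only a small, randomly chosen part of the observations. Keeping a fraction $1/\mu$ of them divides the load on the links by about $\mu$, and costs only $\log\mu$ bits of rate.

The scheme has a CF phase followed by a DF chain, which is the order recommended in~\cite{EYG}.
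\begin{enumerate}
\item For each integer $\lambda\in[1:\lceil G\rceil]$, consider the minimal sets with $c(T)<\lambda$. By~\eqref{eq:cs} they have a large total SNR. By reciprocity they are disjoint and well connected internally.
\item In each such set, cut a tour of a random spanning tree into segments of about the required total SNR, and activate one segment at random. Its receivers pass along a running sum of their quantized observations, so that the last one obtains a strong observation. The random choices are realized by time sharing.
\item The receivers decode in decreasing order of their new strength. Those that have decoded supply hash bits of the message to the others, by routing.
\end{enumerate}
It would not suffice to create one strong receiver. Every poorly connected part of the network needs its own, which is why all values of $\lambda$ are served at once.

\begin{proposition}[Arbitrary reciprocal networks]\label{prop:main}
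Consider a reciprocal network. Let $\Gamma=G$ if $S_{\min}\geq1$, and $\Gamma=\max\{G,\log K\}$ otherwise. Then
\begin{align}
\RCS\geq C\geq\RCS-2\log(\Gamma+4)-\log\log(\Gamma+4)-7.
\end{align}
\end{proposition}

\begin{IEEEproof}
See Appx.~\ref{appx:scheme}.
\end{IEEEproof}

In particular, the ratio of the true gain $C-\RNC$ to the cutset gain tends to one as $G\to\infty$, uniformly over all reciprocal networks with $S_{\min}\geq1$.

\subsection{Special cases}

\begin{corollary}[Comparable SNRs]\label{coro:comparable}
Fix $\alpha\geq0$. Uniformly over the reciprocal networks with $\max_kS_k\leq K^\alpha S_{\min}$, we have $\RCS-C\leq(2+o(1))\log\log K$ as $K\to\infty$.
\end{corollary}

\begin{IEEEproof}
The cut $T=[1:K]$ gives $\Gamma\leq(1+\alpha)\log K$.
\end{IEEEproof}

The leading constant drops to one if the network has no bottleneck.

\begin{corollary}[Well-connected networks]\label{coro:connected}
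Consider a reciprocal network with $S_{\min}\geq1$ in which $c(T)\geq G$ for every nonempty proper subset $T$. Then
\begin{align}
\RCS-C\leq\log(3G+12)-\log\log(3G+12)+5.
\end{align}
\end{corollary}

\begin{IEEEproof}
See Appx.~\ref{appx:connected}.
\end{IEEEproof}

With equal SNRs, \eqref{eq:cs} gives $c(\{k\})\geq G$ for all $k$. The connectivity hypothesis then holds whenever a single receiver is a minimum cut of the cooperation network, as in rings, hypercubes and complete graphs with equal links.

\section{Converse Results}
\label{sec:converse}

In the \emph{ring}, $K\geq3$ receivers with the same SNR $S$ are placed on a cycle. Neighbors are joined by links of capacity $c$ in each direction, and there are no other links. Here $\RCS=\min\{\Cg(KS),\Cg(S)+2c\}$.

\begin{proposition}[Capacity of the ring]\label{prop:ring}
For the ring with $S\geq1$ and $c\geq0$, let
\begin{align}
g^*=\max\Big\{g\in[0,\log K]:\ g+\frac{g\,2^g}{K}\leq2c\Big\}.\label{eq:gstar}
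\end{align}
Then $g^*-5\leq C-\Cg(S)\leq g^*+14$.
\end{proposition}

\begin{IEEEproof}
See Appx.~\ref{appx:ring}, which uses the bound of Appx.~\ref{appx:transport}.
\end{IEEEproof}

The two terms in~\eqref{eq:gstar} have a simple meaning. For a gain of $g$ bits, each receiver must obtain $g$ bits about the message from its neighbors. In addition, about $2^g$ observations must be added. This takes about $g$ bits on each of $2^g$ links, a load that time sharing spreads over the $K$ links. The cutset bound sees only the first term. The converse shows that no codebook and no amount of interaction reduces the second by more than a constant factor.

\begin{corollary}[Worst-case gap]\label{coro:worst}
For the ring with $S\geq1$ and $2c=\log K$, as $K\to\infty$,
\begin{align}
\RCS-C&=\log\log K-\log\log\log K+O(1)\nonumber\\
&=\log G-\log\log G+O(1).
\end{align}
Hence the largest gap over reciprocal networks with $S_{\min}\geq1$ and cutset gain at most $G$ is $\Theta(\log G)$. The largest gap over reciprocal networks of $K$ receivers with equal SNRs is $\Theta(\log\log K)$. Coro.~\ref{coro:connected} is tight up to an additive constant.
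\end{corollary}

\begin{IEEEproof}
Here $\RCS=\Cg(KS)$, so $\log K-1\leq G\leq\log K$. By Prop.~\ref{prop:ring} the gap is $\Delta+O(1)$, where $\Delta=\log K-g^*$. By~\eqref{eq:gstar}, $\Delta(2^\Delta+1)=\log K$, which gives the expansion. The matching upper bounds are in Sec.~\ref{sec:scheme}.
\end{IEEEproof}

The gap $O(\log G)$ was obtained under three assumptions: the links are reciprocal, all receivers decode, and the SNRs are bounded away from zero. None of them can be removed.

\begin{proposition}[Role of the assumptions]\label{prop:need}
In a) and b), all $K\geq2$ receivers have SNR $S\geq1$, and $G_0=\Cg(KS)-\Cg(S)$.
\begin{enumerate}
\item[a)] There is a non-reciprocal network with $G=G_0$ and $C\leq\Cg(S)+\log(G_0+4)+1$.
\item[b)] If only receiver~1 must decode, there is a reciprocal network whose cutset bound is $\Cg(S)+G_0$ and whose capacity is at most $\Cg(S)+\log(G_0+4)+1$.
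\item[c)] Fix $c>0$. The ring with $S=(2^{2c}-1)/K$ has $\RCS=2c$, while $C\to0$ as $K\to\infty$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
See Appx.~\ref{appx:need}.
\end{IEEEproof}

\section{Summary and Discussion}
\label{sec:summary}

For the Gaussian MC with reciprocal noiseless links and SNRs of at least 0~dB, the cutset bound predicts the gain of cooperation up to a logarithmic term, whatever the size and shape of the network. The logarithmic term is really lost on some networks. One CF phase followed by one DF chain attains the optimal order, with the CF phase adding observations inside the network and involving only a fraction of the receivers at a time.

The numerical constants are not optimized, and the results should be read as scaling laws for large networks. The leading constant of the worst-case gap is exactly one for well-connected networks. For general reciprocal networks we have only placed it between one and two. We do not treat the non-orthogonal wireless cooperation links of~\cite{EYG}, or a transmitter with several antennas.

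\appendices

\section{Description of the Proposed Scheme}
\label{appx:scheme}

In this appendix $X\sim\CN(0,1)$ and $Y_k=h_kX+Z_k$ refer to one channel use, and $\|\cdot\|_2$ is the root mean square.

\subsection{Running sums}

A \emph{running sum of strength $L>0$} is given by a set $A$ of receivers with $L\leq S(A)\leq2L$, and a walk that visits all of $A$ and uses no directed link twice. Put $\delta=\sqrt L/(2|A|)$. Each $k\in A$ rounds $h_k^*Y_k/\delta$ to a nearest Gaussian integer $Q_k$. A counter starts at zero and travels along the walk, and each $k\in A$ adds $Q_k$ to it at the first visit. The last receiver of the walk obtains the total. The \emph{cost} of the running sum, charged to each link of its walk, is
\begin{align}
\Big(\log\frac{L}{1+S_{\min}}\Big)^++2\log|A|+10.\label{eq:cost}
\end{align}

\begin{lemma}\label{lem:sum}
Let $U_B=\sum_{k\in B}Q_k$ for $B\subseteq A$. Then $I(X;U_A)\geq\log L-1$, and $H(U_B|Y_l)$ is strictly smaller than~\eqref{eq:cost} for every $B$ and every receiver $l$.
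\end{lemma}

\begin{IEEEproof}
We have $\delta U_B=S(B)X+N_B+E_B$, where $N_B\sim\CN(0,S(B))$ and the rounding error satisfies $|E_B|\leq|A|\delta/\sqrt2=\sqrt{L/8}$. Thus
\begin{align*}
\|\delta U_A/S(A)-X\|_2^2\leq(1+8^{-1/2})^2/L\leq2/L,
\end{align*}
and the first claim follows from the Gaussian maximum entropy bound.

Let $\hat X=\E[X|Y_l]$ and $\kappa=\max\{1,L/(1+S_{\min})\}$. Since $\|X-\hat X\|_2^2\leq1/(1+S_{\min})$,
\begin{align*}
\|U_B-S(B)\hat X/\delta\|_2\leq2|A|\big(2\sqrt\kappa+\sqrt2+8^{-1/2}\big)\leq8|A|\sqrt\kappa.
\end{align*}
Adding to $U_B$ an independent variable uniform on the centered unit square turns its conditional entropy into an equal differential entropy. Hence
\begin{align*}
H(U_B|Y_l)\leq\log\big(\pi e(64|A|^2\kappa+1/6)\big)<\log\kappa+2\log|A|+10.
\end{align*}
\end{IEEEproof}

\subsection{Coding for a given schedule}

A \emph{schedule} $\theta$ is a finite family of running sums. Let $d_{kl}(\theta)$ be the total cost it charges to the link $(k,l)$. Let $I_k(\theta)$ be the mutual information between $X$ and the observation formed by $Y_k$ and the totals delivered to receiver $k$. Note that $I_k(\theta)\geq\Cg(S_k)\geq\RNC$.

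We use Edmonds' branching theorem~\cite{Edm} in the following form. Let $\mathcal{R}_1,\ldots,\mathcal{R}_q$ be nonempty vertex sets of a directed multigraph. Suppose that every nonempty vertex set $T$ is entered by at least $|\{j:\mathcal{R}_j\cap T=\emptyset\}|$ arcs. Then there are disjoint arc sets $\mathcal{B}_1,\ldots,\mathcal{B}_q$ such that every vertex can be reached from $\mathcal{R}_j$ using arcs of $\mathcal{B}_j$.

\begin{lemma}\label{lem:coding}
Let $\Theta$ be a random schedule with finitely many values, and let $c'_{kl}\geq0$ satisfy $\E\,d_{kl}(\Theta)+c'_{kl}\leq c_{kl}$. Then
\begin{align}
C\geq\min_\theta\ \min_{T\neq\emptyset}\Big\{\max_{k\in T}I_k(\theta)+c'(T)\Big\},\label{eq:coding}
\end{align}
where $\theta$ ranges over the values of $\Theta$.
\end{lemma}

\begin{IEEEproof}
Fix $\theta$ and write $I_k=I_k(\theta)$. Take $R,\eta>0$ with $R+2\eta$ below the right side of~\eqref{eq:coding}. We construct a code of rate $R$ that sends at most $n(d_{kl}(\theta)+c'_{kl})$ bits on the link $(k,l)$. Time sharing in the proportions $\Pr(\Theta=\theta)$ then proves the lemma.

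Number the receivers so that $I_1\geq\cdots\geq I_K$, and let $n_k=\lceil n(R+\eta-I_k)^+\rceil$. The cut $T=[1:K]$ shows that $n_1=0$.

\emph{Codebook generation.} Give each message, independently, a codeword with $n$ independent $\CN(0,1)$ entries and $n_K$ independent uniform hash bits. A codeword of energy above $(1+\eta)n$ is replaced by zero and counted as an error, an event of vanishing probability. Adding $\lceil\eta n\rceil$ idle channel uses restores the power constraint, with a rate loss that vanishes with $\eta$. Apart from this event, the channel uses are i.i.d.\ on average over the codebook. We analyze each step below assuming that the previous ones were correct; their number does not depend on $n$.

\emph{CF phase.} On each link $(k,l)$ of each running sum, receiver $k$ sends a random bin index of the $n$ counter values, at the rate~\eqref{eq:cost}. For any $\eta'>0$, at most $2^{n(H(U_B|Y_l)+\eta')}$ sequences have conditional probability at least $2^{-n(H(U_B|Y_l)+\eta')}$ given $Y_l^n$. The true sequence is among them with probability tending to one. By Lemma~\ref{lem:sum}, for small $\eta'$ the bin index singles it out with probability tending to one.

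\emph{Decoding at receiver $k$.} Suppose that receiver $k$ has the first $n_k$ hash bits of $M$. It looks for the unique message that has these bits and whose codeword has information density above $n(I_k-\eta/2)$ with its observation. The true message passes by the law of large numbers. The probability that another one passes is at most $2^{nR-n_k-n(I_k-\eta/2)}\leq2^{-n\eta/2}$.

\emph{DF phase.} Form a multigraph with $\lfloor nc'_{kl}\rfloor$ arcs from $k$ to $l$. For $j\in[1:n_K]$ let $\mathcal{R}_j=\{k:n_k<j\}$, which contains receiver~1. The number of $j$ with $\mathcal{R}_j\cap T=\emptyset$ is $\min_{k\in T}n_k$. This is either zero or at most $n(c'(T)-\eta)+1$, so Edmonds' condition holds for large $n$. Route hash bit $j$ along $\mathcal{B}_j$.

It remains to check the timing. For $k=1,\ldots,K$ in turn, receiver $k$ decodes. If $k<K$, the bits $j\in(n_k,n_{k+1}]$ are then routed. Their root set is $[1:k]$, whose members have all decoded and can compute them. Receiver $k+1$ thus has its $n_{k+1}$ bits when its turn comes.
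\end{IEEEproof}

With the empty schedule, Lemma~\ref{lem:coding} gives the DF guarantee $C\geq\RCS-\log K$ mentioned in Sec.~\ref{sec:intro}.

\subsection{Choice of the schedule}

Assume now that the network is reciprocal, and put $b=3\Gamma+12$. A running sum of strength $L\leq2^{\RCS}/2$ costs at most $b$. Indeed, the first term of~\eqref{eq:cost} is at most $G$, and $|A|\leq K$. If $S_{\min}\geq1$, we also have $|A|\leq2L/S_{\min}\leq2^{G+1}$.

For $\lambda>0$, a \emph{$\lambda$-core} is an inclusion-minimal nonempty set $T$ with $c(T)<\lambda$. Distinct $\lambda$-cores $T,T'$ are disjoint. Otherwise $T\setminus T'$ and $T'\setminus T$ would be nonempty proper subsets of $T$ and $T'$, and reciprocity would give
\begin{align*}
2\lambda\leq c(T\setminus T')+c(T'\setminus T)=c(T)+c(T')-2\sum_{k\in T\cap T',\ l\notin T\cup T'}c_{kl}<2\lambda.
\end{align*}

We use the fractional form of the theorem of Tutte and Nash-Williams~\cite{TNW}. Suppose that a graph has nonnegative edge weights such that, for every partition of the vertices into $p$ parts, the edges between parts have total weight at least $p-1$. Then there is a random spanning tree that contains each edge with probability at most its weight.

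\begin{lemma}\label{lem:core}
Let $T$ be a $\lambda$-core. Let $\mu>2$ and $0<L\leq2^{\RCS}/2$ satisfy $\mu L\leq1+S(T)$. There is a random schedule $\Theta$, using only links inside $T$, such that $\max_{k\in T}I_k(\theta)\geq\log L-1$ for all its values, and
\begin{align*}
\E\,d_{kl}(\Theta)\leq\frac{4b}{\lambda(\mu-2)}\,c_{kl}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
If $L<1$, or if $S_k\geq L$ for some $k\in T$, the empty schedule works. Assume otherwise.

Take a partition of $T$ into $p\geq2$ parts $T_i$. Each has $c(T_i)\geq\lambda$. The total capacity between the parts, counting each pair of receivers once, is therefore
\begin{align*}
\frac12\Big(\sum_ic(T_i)-c(T)\Big)\geq\frac\lambda2(p-1).
\end{align*}
So $T$ has a random spanning tree that contains $\{k,l\}$ with probability at most $2c_{kl}/\lambda$.

A depth-first tour of this tree uses each directed link at most once. List the receivers in the order of their first visits. Cut the list into consecutive groups, closing a group as soon as its total SNR reaches $L$. Each group has total SNR in $[L,2L)$, and the remainder has less than $L$. Since $S(T)\geq\mu L-1\geq(\mu-1)L$, there are more than $(\mu-2)/2$ groups.

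Give each group the part of the tour between the first visits of its first and last members. These walks have no directed link in common. Choose one group uniformly and perform its running sum. The link $(k,l)$ is used with probability at most $(2c_{kl}/\lambda)\cdot2/(\mu-2)$, at cost at most $b$. Lemma~\ref{lem:sum} gives the claim on $I_k$.
\end{IEEEproof}

\subsection{Proof of Prop.~\ref{prop:main}}

We may assume $G>0$. Set
\begin{align*}
\Lambda=\lceil G\rceil,\qquad\mu=16(\Gamma+4)^2\log(\Gamma+4),\qquad L_\lambda=2^{\RCS-\lambda}/\mu.
\end{align*}
By~\eqref{eq:cs}, a $\lambda$-core $T$ has $1+S(T)\geq2^{\RCS-c(T)}>\mu L_\lambda$. Apply Lemma~\ref{lem:core} with $L=L_\lambda$ to every $\lambda$-core, for every $\lambda\in[1:\Lambda]$, and let $\Theta$ be the union of the resulting schedules. For each $\lambda$, a link lies inside at most one core. Since $\sum_{\lambda\leq\Lambda}1/\lambda\leq\log(\Lambda+1)\leq\log(\Gamma+4)$ and $\mu-2\geq3\mu/4$,
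\begin{align*}
\E\,d_{kl}(\Theta)\leq\frac{12(\Gamma+4)\log(\Gamma+4)}{\mu-2}\,c_{kl}\leq\frac{c_{kl}}{\Gamma+4}.
\end{align*}
We may thus take $c'_{kl}=(1-\frac1{\Gamma+4})c_{kl}$ in Lemma~\ref{lem:coding}. Fix $\theta$ and a nonempty set $T$.

If $c(T)\geq G$, then $c'(T)\geq G-1$. The term of $T$ in~\eqref{eq:coding} is at least $\RNC+G-1=\RCS-1$.

If $c(T)<G$, then $c'(T)\geq c(T)-1$. Moreover $T$ contains a $\lambda$-core for $\lambda=\lfloor c(T)\rfloor+1\leq\Lambda$. The term of $T$ is at least
\begin{align*}
\log L_\lambda-1+c(T)-1\geq\RCS-\log\mu-3.
\end{align*}
Since $\log\mu+3=2\log(\Gamma+4)+\log\log(\Gamma+4)+7$, the proof is complete.

\section{Special case: Well-Connected Networks}
\label{appx:connected}

Let $b=3G+12$ and $\mu=16b/\log b$. The claimed gap is $\log\mu+1$, which exceeds $\frac12\log b$. As the gap never exceeds $G$, we may assume $G\geq\frac12\log b$. Put $\epsilon=(\log b)/(2G)\leq1$.

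By hypothesis $[1:K]$ is a $G$-core. Apply Lemma~\ref{lem:core} to it with $L=2^{\RCS}/\mu$. Since $\mu-2\geq\mu/2$, the expected cost on each link is at most $\epsilon c_{kl}$. Use Lemma~\ref{lem:coding} with $c'=(1-\epsilon)c$. The term of the full set is at least $\RCS-\log\mu-1$. The term of any other set is at least $\RNC+(1-\epsilon)G=\RCS-\frac12\log b$. This proves Coro.~\ref{coro:connected}.

\section{An Upper Bound for Interactive Conferences}
\label{appx:transport}

From here on all SNRs equal $S$, and boldface denotes vectors in $\mathbb{C}^n$. After removing the phases and rescaling the codeword, $\bv Y_k=\bv X+\bv Z_k$, where $\bv X=\bv x(M)$ and $\|\bv X\|^2\leq nS$. For a set $J$ of receivers, $\bv Z_J$ is the family $(\bv Z_k)_{k\in J}$, and $\boldsymbol\Sigma_J=\sum_{k\in J}\bv Z_k$.

We use the standard \emph{product property} of protocols~\cite{KN}. Split the receivers into groups, and prescribe all the strings that pass between different groups. By induction on the steps, these values occur if and only if each group, fed with its prescribed incoming strings, emits its prescribed outgoing strings. This event is a product of one condition on the observations of each group. On it, everything that a group computes is a function of its own observations. The groups are independent given $M$, so they remain independent given $M$ and these strings.

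Fix a code and a partition into groups. Let $\Pi$ consist of the strings between groups together with $\hat M_1$. The events $\{\Pi=\pi\}$ are still products. For a group $J$, define
\begin{align}
w(J)=(\log e)\,\E\,W_2^2\big(P_{\boldsymbol\Sigma_J|M,\Pi},\ \CN(0,|J|)\big).
\end{align}
The next lemma charges a group only for what the conference reveals about the \emph{sum} of its noises.

\begin{lemma}\label{lem:transport}
If all groups have at most $\ell$ members and $0<t<1/\ell$, then
\begin{align}
I(M;\Pi)\leq n\,\Cg(S/t)+\frac{t}{1-t\ell}\sum_Jw(J).
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\bv Y'=\bv X+\bv V$, where $\bv V\sim\CN(0,t)$ is independent of everything else. Then
\begin{align}
I(M;\Pi)\leq I(M;\bv Y')+I(M;\Pi|\bv Y')\leq n\,\Cg(S/t)+H(\Pi|\bv Y')-H(\Pi|M).\label{eq:aux}
\end{align}

The average observation of group $J$ is $\bv X+\boldsymbol\Sigma_J/|J|$. The deviations of the observations from this average are independent of the average and of $M$. Let $\phi_{J,\pi}(\bv y)$ be the probability, over these deviations, that group $J$ meets its condition for $\{\Pi=\pi\}$ when its average is $\bv y$. Then $\sum_\pi\prod_J\phi_{J,\pi}(\bv y_J)=1$ for all $(\bv y_J)_J$, and
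\begin{align*}
P(\pi|m)=\prod_Jp_J(m,\pi),\qquad p_J(m,\pi)=\E\,\phi_{J,\pi}\big(\bv x(m)+\boldsymbol\Sigma_J/|J|\big).
\end{align*}
With independent $\bv N_J\sim\CN(0,1/|J|-t)$, the formula $q(\pi|\bv y')=\prod_J\E\,\phi_{J,\pi}(\bv y'+\bv N_J)$ therefore defines a probability mass function. Consequently
\begin{align}
H(\Pi|\bv Y')-H(\Pi|M)\leq\E\log\frac{P(\Pi|M)}{q(\Pi|\bv Y')}=\sum_J\E\,D_J(M,\Pi),\label{eq:cross}
\end{align}
where, because $\bv V$ is independent of $(M,\Pi)$,
\begin{align*}
D_J(m,\pi)=-\E\log\psi(\bv V),\qquad\psi(\bv v)=\frac{\E\,\phi_{J,\pi}(\bv x(m)+\bv v+\bv N_J)}{p_J(m,\pi)}.
\end{align*}

Fix $J$ and a pair $(m,\pi)$ of positive probability. Put $\bv U=|J|(\bv V+\bv N_J)\sim\CN(0,|J|)$. Gaussian regression gives $\bv V=t\bv U+\bv N'$, with $\bv N'\sim\CN(0,t(1-t|J|))$ independent of $\bv U$. Now change the measure by the density $\phi_{J,\pi}(\bv x(m)+\bv U/|J|)/p_J(m,\pi)$. Under the new measure:
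\begin{itemize}
\item $\bv U$ has the law $\nu=P_{\boldsymbol\Sigma_J|M=m,\Pi=\pi}$;
\item $\bv N'$ keeps its law and stays independent of $\bv U$;
\item $\bv V$ has density $\psi$ with respect to $\CN(0,t)$.
\end{itemize}
Thus $D_J(m,\pi)$ is the relative entropy of the law of $t\bv U+\bv N'$ with $\bv U\sim\CN(0,|J|)$, with respect to its law with $\bv U\sim\nu$. Couple the two laws of $\bv U$ optimally. The relative entropy between complex Gaussians of variance $v$ and means $\bv a,\bv a'$ is $(\log e)\|\bv a-\bv a'\|^2/v$. By joint convexity,
\begin{align*}
D_J(m,\pi)\leq(\log e)\,\frac{t^2\,W_2^2(\nu,\CN(0,|J|))}{t(1-t|J|)}.
\end{align*}
Substituting in~\eqref{eq:cross} and~\eqref{eq:aux} finishes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:shells}
We have $w(J)\leq3n|J|$. Moreover, if $\emptyset=J_1\subset J_2\subset\cdots\subset J_p=J$, then
\begin{align}
\sqrt{w(J)}\leq\sum_{h=2}^p\sqrt{|J_h\setminus J_{h-1}|\ I(\bv Z_{J_h};\Pi|M)}.
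\end{align}
\end{lemma}

\begin{IEEEproof}
The independent coupling gives $w(J)\leq2n|J|\log e\leq3n|J|$.

For the second claim we use Talagrand's inequality~\cite{Tal}: for every law $\nu$ on $\mathbb{C}^n$,
\begin{align*}
(\log e)\,W_2^2(\nu,\CN(0,v))\leq v\,D(\nu\|\CN(0,v)).
\end{align*}
Let $B_h=J_h\setminus J_{h-1}$ and $F_h=(M,\Pi,\boldsymbol\Sigma_{B_2},\ldots,\boldsymbol\Sigma_{B_{h-1}})$. For $h=2,\ldots,p$ in turn, use fresh randomness to draw $\boldsymbol\Sigma'_h$ so that, given $F_h$, it is $\CN(0,|B_h|)$ and optimally coupled with $\boldsymbol\Sigma_{B_h}$. Given $F_h$, this pair is independent of the earlier $\boldsymbol\Sigma'_{h'}$. Hence the $\boldsymbol\Sigma'_h$ are independent of each other and of $(M,\Pi)$, and their sum is $\CN(0,|J|)$ given $(M,\Pi)$. By Talagrand's inequality,
\begin{align*}
(\log e)\,\E\|\boldsymbol\Sigma_{B_h}-\boldsymbol\Sigma'_h\|^2\leq|B_h|\,I(\boldsymbol\Sigma_{B_h};F_h)\leq|B_h|\,I(\bv Z_{J_h};\Pi|M).
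\end{align*}
The last step uses that $\boldsymbol\Sigma_{B_h}$ is independent of $M$ and the earlier sums. Minkowski's inequality concludes.
\end{IEEEproof}

\section{Special case: The Ring}
\label{appx:ring}

\subsection{Achievability}

We may assume $g^*\geq5$. Let $N=\lfloor2^{g^*-2}\rfloor\geq2^{g^*-3}$. The schedule is one clockwise running sum of strength $NS$ over $N$ consecutive receivers, with a uniformly chosen starting point. Its cost is at most $3\log N+10\leq4g^*$. The expected cost on a clockwise link is at most $d=g^*2^{g^*}/K$. Since $d\leq g^*$ and $g^*+d\leq2c$, we have $d\leq c$.

Apply Lemma~\ref{lem:coding}, with $c'=c-d$ on clockwise links and $c'=c$ on the others. A nonempty proper set is entered by a link of each orientation, so its term is at least $\Cg(S)+2c-d\geq\Cg(S)+g^*$. The term of the full set is at least $\log(NS)-1\geq\Cg(S)+g^*-5$, because $S\geq1$.

\subsection{Converse}

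\begin{lemma}\label{lem:ring}
Consider the ring with any $S>0$, and let $g=C-\Cg(S)$. For every integer $\rho\geq1$ with $2^\rho\leq K$ and every $t>0$ with $t2^\rho\leq1/16$,
\begin{align}
C\leq\Cg(S/t)+\frac{342\,tK(2c-g)}{\rho}+7t2^\rho.\label{eq:ringbound}
\end{align}
\end{lemma}

\begin{IEEEproof}
Take codes of rate $R$ with vanishing error probability. Let $\Pi_k$ denote all the strings exchanged, in both directions, between receivers $k$ and $k+1$. Here $\Pi_0=\Pi_K$ belongs to the pair $\{K,1\}$.

\emph{Step 1: each link carries little noise.} Let $O_k$ be the strings received by $k$. By Fano's inequality,
\begin{align*}
nR-o(n)\leq I(M;\bv Y_k)+I(M;O_k|\bv Y_k)\leq n\Cg(S)+2nc-H(O_k|M,\bv Y_k).
\end{align*}
The variable $\Pi_k$ is a function of $(\bv Y_k,O_k)$, and also of $(\bv Y_{k+1},O_{k+1})$. Since $\bv Y_k$ and $\bv Y_{k+1}$ are independent given $M$, we have $I(\Pi_k;\bv Y_k|M)+I(\Pi_k;\bv Y_{k+1}|M)\leq H(\Pi_k|M)$. Therefore, for every $k$,
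\begin{align}
H(\Pi_k|M)\leq H(\Pi_k|M,\bv Y_k)+H(\Pi_k|M,\bv Y_{k+1})\leq na,\label{eq:overhead}
\end{align}
where $a=2(2c+\Cg(S)-R)+o(1)$.

\emph{Step 2: what the ends of an arc reveal about its interior.} Define
\begin{align*}
e_i(d)&=I(\bv Z_{(i,i+d]};\Pi_0,\Pi_i|M),&&0\leq d\leq K-i,\\
f_j(d)&=H(\Pi_j|M,\Pi_0,\Pi_{j-d}),&&0\leq d<j.
\end{align*}
For $0<j'\leq j\leq K$, the product property for the groups $(0,j']$ and $(j',K]$ gives the Markov chain
\begin{align}
(\bv Z_{(0,j']},\Pi_1,\ldots,\Pi_{j'})\ -\ (M,\Pi_0,\Pi_{j'})\ -\ \Pi_j.\label{eq:markov}
\end{align}
It implies that $f_j$ is nondecreasing, and clearly so is $e_i$. By~\eqref{eq:overhead}, $0\leq e_i\leq2na$ and $0\leq f_j\leq na$.

Consider any partition of the ring into arcs, one of which is $J=(i,j]$ with $i\geq1$, and let $\Pi$ be as in Appx.~\ref{appx:transport}. Let $J'=(i+d,j-d]$, where $0\leq2d\leq j-i$. Receiver~1 is not in $J$. By the product property for $J$ and its complement, $\bv Z_J$ is thus independent of $\Pi$ given $(M,\Pi_i,\Pi_j)$. Hence
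\begin{align}
I(\bv Z_{J'};\Pi|M)&\leq I(\bv Z_{J'};\Pi_0,\Pi_i|M)+I(\bv Z_{J'};\Pi_j|M,\Pi_0,\Pi_i)\nonumber\\
&\leq\big[e_i(j-i)-e_i(d)\big]+\big[f_j(j-i)-f_j(d)\big].\label{eq:interior}
\end{align}
For the first bracket, $e_i(j-i)-e_i(d)=I(\bv Z_{(i+d,j]};\Pi_0,\Pi_i|M,\bv Z_{(i,i+d]})$. As the noises are independent, dropping $\bv Z_{(i,i+d]}$ from the conditioning cannot increase this quantity, and $J'\subseteq(i+d,j]$. For the second bracket, further conditioning on $\Pi_{j-d}$ and using~\eqref{eq:markov} shows that $H(\Pi_j|M,\Pi_0,\Pi_i,\bv Z_{J'})\geq f_j(d)$.

\emph{Step 3: one dyadic arc.} Let $j=i+2^r$ with $r\geq1$, and put $d_s=\lfloor2^s\rfloor$ for $s\geq-1$. The arcs $J_h=(i+d_{r-h},j-d_{r-h}]$, $h\in[1:r+1]$, increase from $\emptyset$ to $J$, and $|J_h\setminus J_{h-1}|\leq2^{r-h+2}$. We use Lemma~\ref{lem:shells}, the Cauchy--Schwarz inequality with $4\sum_{h\geq2}2^{-h/2}<7$, and~\eqref{eq:interior}. They give
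\begin{align}
w(J)\leq7\cdot2^r\sum_{h=2}^{r+1}2^{-h/2}\big[e_i(d_r)-e_i(d_{r-h})+f_j(d_r)-f_j(d_{r-h})\big].\label{eq:onearc}
\end{align}

\emph{Step 4: averaging over the scales.} Choose $r$ uniformly in $[1:\rho]$ and then $s$ uniformly in $[1:2^r]$. Partition $(0,K]$ into $(0,s]$, as many consecutive \emph{regular} arcs of length $2^r$ as fit after it, and a possibly empty remainder. Given $r$, each arc $(i,i+2^r]$ with $1\leq i\leq K-2^r$ is regular with probability $2^{-r}$. This cancels the factor $2^r$ in~\eqref{eq:onearc}.

Fix $h$ and the left end $i$. Each increment $e_i(d_u)-e_i(d_{u-1})$ enters the difference $e_i(d_r)-e_i(d_{r-h})$ for at most $h$ values of $r$. So these differences sum over $r$ to at most $2hna$. Likewise, for fixed $h$ and right end $j$, the differences of $f_j$ sum over $r$ to at most $hna$. The average of $\sum_{J\text{ regular}}w(J)$ over $(r,s)$ is therefore at most
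\begin{align*}
\frac{21\,Kna}{\rho}\sum_{h\geq2}h2^{-h/2}\leq\frac{160\,Kna}{\rho}.
\end{align*}
Fix a partition that does no worse than this average. Its at most two other arcs contribute at most $6n2^\rho$, by Lemma~\ref{lem:shells}. Since $\Pi$ contains $\hat M_1$, Fano's inequality and Lemma~\ref{lem:transport} give
\begin{align*}
R-o(1)\leq\Cg(S/t)+\frac{16t}{15}\Big(\frac{160\,Ka}{\rho}+6\cdot2^\rho\Big).
\end{align*}
Letting $n\to\infty$ and then $R\to C$ yields~\eqref{eq:ringbound}.
\end{IEEEproof}

We can now finish the proof of Prop.~\ref{prop:ring}. The cutset bound gives $g\leq\log K$, and we may assume $g\geq14$. Take $t=2^{2-g}$ and $\rho=\lfloor g\rfloor-6\geq g/2$. Then $t2^\rho\leq1/16$ and $\Cg(S/t)\leq\Cg(S)+g-2$. Hence~\eqref{eq:ringbound} gives
\begin{align*}
2-\frac7{16}\leq\frac{2736\,K(2c-g)}{g\,2^g},\qquad\text{so that}\qquad g+\frac{g\,2^{g-11}}{K}\leq2c.
\end{align*}
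Thus $g-11$ is feasible in~\eqref{eq:gstar}, and $g\leq g^*+11$.

\section{Role of the Assumptions}
\label{appx:need}

For a) and b), take a star with center~1. Let $c_{k1}=G_0/(K-1)$ for $k\geq2$, and let there be no links between leaves. The capacities $c_{1k}$ are arbitrary for the moment.

Use single receivers as groups. Given $M$ and all the noises except $\bv Z_k$, the variable $\Pi$ is determined by the strings that leaf $k$ sends. Lemma~\ref{lem:shells} and the independence of the noises give $w(\{1\})\leq3n$ and
\begin{align*}
w(\{k\})\leq I(\bv Z_k;\Pi|M)\leq I\big(\bv Z_k;\Pi|M,(\bv Z_l)_{l\neq k}\big)\leq\frac{nG_0}{K-1},\qquad k\geq2.
\end{align*}
Apply Lemma~\ref{lem:transport} with $t=1/(G_0+4)$. Every rate that receiver~1 can decode is at most
\begin{align*}
\Cg((G_0+4)S)+1\leq\Cg(S)+\log(G_0+4)+1.
\end{align*}

A set of $j$ receivers that contains the center has cut value $\Cg(jS)+G_0(K-j)/(K-1)$. This is concave in $j$, and equals $\Cg(S)+G_0$ at $j=1$ and at $j=K$, so that value is its minimum. When only receiver~1 decodes, these are the only cuts, and $c_{1k}=c_{k1}$ gives b). If $c_{1k}=G_0$, every nonempty set of leaves also has cut value at least $\Cg(S)+G_0$, which gives a).

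For c), $\Cg(KS)=2c$, so $\RCS=2c$. Fix $\epsilon>0$. For large $K$, apply Lemma~\ref{lem:ring} with $t=1/(\epsilon K)$ and $\rho=\lfloor\frac12\log K\rfloor$. The last two terms of~\eqref{eq:ringbound} vanish as $K\to\infty$, so $\limsup_KC\leq\Cg(\epsilon(2^{2c}-1))$. Let $\epsilon\to0$.

\end{document}
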